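\documentclass[aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Superexchange through a noisy bridge with infinitely many orbitals.\\
Sharp power laws outside the spectrum.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the electronic factor $k_N=\langle|G_{1N}|^2\rangle$ of the transfer
rate through a nearest-neighbour bridge of $N$ sites with random matrix site
disorder. The number of orbitals per site is sent to infinity first, and the
tunneling energy lies above the spectrum of the bridge. For a uniform bridge
and any bounded, non-constant noise we prove $k_N\le CN^{-7}$ at and above the
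band edge. Semicircular noise attains this order at the edge, although the
averaged amplitude decays exponentially there. Other noise laws give every
larger exponent, and also exponential decay. For semicircular noise, arbitrary
site energies and bounded couplings we prove
$k_N\le CN^{-5}\|G_{11}\|\,\|G_{NN}\|$, and we construct bridges that attain
this order.
\end{abstract}

\maketitle

\section{Introduction}

An electron can reach a distant acceptor through virtual states of an
intervening bridge~\cite{MCCONNELL}. The effective coupling is proportional to
the end-to-end element $G_{1N}$ of the Green function of the bridge, and the
rate to its squared modulus. For an ordered chain the rate falls exponentially
with the length $N$ at energies outside the band, but only as $N^{-2}$ at the
band edge~\cite{KARPLUS}. How much of this long range survives noise?

{\sl Gudowska-Nowak, Papp and Brickmann}~\cite{GPB} modelled a noisy bridge by
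placing $n\to\infty$ orbitals and a random matrix at each site, following
{\sl Wegner}~\cite{WEGNER} and {\sl Neu and Speicher}~\cite{NEU}. Using the
addition law for Blue's functions~\cite{ZEE}, they found that the averaged
amplitude $\langle G_{1N}\rangle$ decays exponentially at every energy. Its
decay coefficient has a cusp at the band edge but stays positive there. They
concluded that noise strengthens the exponential decay of the coupling, and
remarked that the law of the noise makes no qualitative difference.

The rate, however, involves $\langle|G_{1N}|^2\rangle$, and disorder is known to
be able to enhance tunneling~\cite{FPY,LUCK}. Two-particle functions of the
infinite, translation invariant model were computed in~\cite{WEGNER,NEU}. For
large finite $n$, localization lengths in the bulk are now under rigorous
control~\cite{DROGIN,YIN}, and at the edge of band matrices the relevant scale
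is $n^{1/5}$ sites~\cite{SODIN,YANGYIN}. Closest to our question,
{\sl Grabsch}~\cite{GRABSCH} has found all Lyapunov exponents of a continuum
multichannel wire with Gaussian white noise. For $n=\infty$ the smallest one
vanishes like the fourth root of the distance to the edge. At the edge itself
it therefore leaves the distance law undetermined. We know of no earlier
determination of that law, and of no bound on it that is uniform in the site
energies.

We settle both points for nearest-neighbour bridges with $n=\infty$, at
energies above the spectrum. For a uniform bridge, every bounded non-constant
noise lowers the edge law from $N^{-2}$ to at most $N^{-7}$. For the
semicircular noise of~\cite{GPB} the order is exactly $N^{-7}$, so the
exponential decay found there cannot be extended to the rate. The noise law
does matter, since every exponent above $7$ also occurs (Theorem~\ref{uniform}).
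If the site energies and couplings may be designed, and the level shifts at the
two ends are kept bounded, the best law possible with semicircular noise is
$N^{-5}$ (Theorem~\ref{design}).

The proofs use a variational form of the addition law for a finite chain.
Related variational formulas are known for spectral edges~\cite{LEHNER} and for
logarithmic potentials of free convolutions~\cite{CBG}. Near the edge our
equations resemble $u''=u^2$, which also describes branched polymers and random
trees near walls~\cite{JL,BDG}, and this analogy suggests the exponents. Our
upper bound combines the IMS localization formula~\cite{CFKS} with the test
function method for semilinear equations~\cite{BP}.

Section II derives the addition law for a finite bridge. Section III bounds the
rate through the interaction between the two ends. Uniform bridges are treated
in Section IV and designed bridges in Section V.

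\section{Green function of a finite bridge. Local Blue's function.}

The bridge Hamiltonian is the $N\times N$ tridiagonal matrix
\begin{equation}
H_{ii}=\epsilon_i+v_i,\qquad H_{i,i+1}=H_{i+1,i}=\beta_i ,
\qquad \epsilon_i\in\mathbb R,\quad 0<\beta_i\le1 .
\label{ham}
\end{equation}
The $v_i$ are free self-adjoint elements of a von Neumann algebra with a
faithful normal tracial state $\tau$. Their common law $\mu$ has compact support
and is not a point mass. We call $E$ {\em above the spectrum} if $E-H$ is
positive and invertible, and then put
\begin{equation}
G=(E-H)^{-1},\qquad k_N=\tau(G_{1N}G_{N1}).
\end{equation}
For fixed $N$, $k_N$ is the almost sure limit of
$n^{-1}\Tr G_{1N}G_{1N}^\dagger$ when the $v_i$ are independent $n\times n$ GUE
matrices, or independent random unitary rotations of a matrix whose spectral
law and spectrum converge to $\mu$ and its support~\cite{STRONG}. It is the
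electronic factor of the golden rule rate, averaged over initial orbitals and
summed over final ones.

Unless stated otherwise, constants $c,C>0$ depend only on $\mu$, and $\asymp$
denotes two-sided bounds with such constants. Inequalities between vectors are
componentwise, and $\one=(1,\dots,1)$.

Let $w_*=\max\operatorname{supp}\mu$. The function
$G_\mu(w)=\int d\mu(t)/(w-t)$ maps $(w_*,\infty)$ decreasingly onto an interval
$(0,g_*)$, with $g_*\le\infty$. Its inverse is Blue's function $B$. The
Nevanlinna representation reads
\begin{equation}
F(w)\equiv\frac1{G_\mu(w)}=w-h(w),\qquad
h(w)=\tau(v_i)+\int\frac{d\nu(t)}{w-t},
\label{nev}
\end{equation}
with a finite positive measure $\nu\ne0$ on the convex hull of
$\operatorname{supp}\mu$. Hence, with $w=B(g)$,
\begin{equation}
\kappa(g)\equiv1+g^2B'(g)=1-\frac1{F'(w)}\in(0,1),\qquad
\kappa'(g)=\frac{|F''|F^2}{F'^3}>0 .
\label{kappa}
\end{equation}
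We extend $\kappa$ to $0$, where it vanishes, and $\kappa$ and $B$ to $g_*$, by
continuity. For the semicircle of variance $\sigma^2$ one has
$B=\sigma^2g+1/g$, $\kappa=\sigma^2g^2$ and $g_*=1/\sigma$.

For $g\in(0,g_*)^N$ and neighbours $i,j$ joined by the coupling $\beta$, define
\begin{equation}
s_{ij}=\sqrt{1+4\beta^2g_ig_j},\qquad
q_{ij}=\frac{s_{ij}-1}{2g_i}=\frac{2\beta^2g_j}{1+s_{ij}},\qquad
\rho_{ij}=\frac{s_{ij}-1}{s_{ij}+1}.
\end{equation}
The {\em local Blue's function} and its negative Jacobian are
\begin{equation}
\BB_i(g)=B(g_i)+q_{i,i-1}+q_{i,i+1},\qquad
J_{ij}(g)=-\partial\BB_i/\partial g_j ,
\end{equation}
where a missing neighbour contributes zero. The matrix $J$ is symmetric and
tridiagonal, with $J_{i,i+1}=-\beta_i^2/s_{i,i+1}\in[-1,0)$.

Let $Q_{ij}$ be the product of the $\rho$'s over the bonds between $i$ and $j$,
with $Q_{ii}=1$. The matrix $Q$ is positive definite. Its inverse is
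tridiagonal, with off-diagonal entries $-\rho/(1-\rho^2)$ and diagonal entries
$1+\sum\rho^2/(1-\rho^2)$, summed over the adjacent bonds. Since
$g_i^2\,\partial q_{ij}/\partial g_i=-\rho^2/(1-\rho^2)$ and
$g_ig_j\,\partial q_{ij}/\partial g_j=\rho/(1-\rho^2)$, we get
\begin{equation}
\hat gJ\hat g=Q^{-1}-\hat\kappa,\qquad
\hat g=\diag(g_i),\quad\hat\kappa=\diag(\kappa(g_i)).
\label{JQ}
\end{equation}
The {\em stable region} $\UU$ is the set of $g\in(0,g_*)^N$ for which $J(g)$ is
positive definite. Equivalently,
\begin{equation}
\|\hat\kappa^{1/2}Q\hat\kappa^{1/2}\|<1 .
\label{stable}
\end{equation}

\medskip\noindent{\em Stability improves as $g$ decreases.}
Let $g^\circ\in\UU$ and $0<g\le g^\circ$. The entries of $Q$ are positive and
nondecreasing in $g$. So (\ref{stable}) remains true if we keep
$\hat\kappa(g^\circ)$ and replace $Q(g^\circ)$ by $Q(g)$. This says that
$Q(g)^{-1}>\hat\kappa(g^\circ)$, and (\ref{JQ}) gives, as quadratic forms,
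\begin{equation}
J(g)>\diag\big(\Delta_i(g_i^\circ-g_i)\big)\ge0,\qquad
\Delta_i(x)=\frac{\kappa(g_i^\circ)-\kappa(g_i^\circ-x)}{(g_i^\circ)^2}.
\label{coercive}
\end{equation}
In particular $g\in\UU$. The same bound holds for any segment of the bridge,
regarded as a bridge in its own right, because its matrix $Q$ is a principal
submatrix of the full one.

\medskip\noindent{\em The addition law.}
Write $\bE=(E-\epsilon_i)_i$. Let $\Omega$ be the set of those $\bE$ for which
$E$ is above the spectrum. It is open, convex and stable under increasing
$\bE$. We claim that {\em the map $g(\bE)=(\tau G_{ii})_i$ is a bijection from
$\Omega$ onto $\UU$, and}
\begin{equation}
\bE=\BB(g),\qquad \tau G_{ij}=\sqrt{g_ig_jQ_{ij}},\qquad
\tau(G_{ij}G_{ji})=(J^{-1})_{ij}.
\label{addition}
\end{equation}

We begin with the $t$-matrix expansion of the coherent potential method, which
is exact for free variables~\cite{NEU}. Take all $g_i$ small. Then $g\in\UU$ and
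$\bE=\BB(g)\in\Omega$. Put $M_{ij}=\sqrt{g_ig_jQ_{ij}}$. The formula for
$Q^{-1}$, with $\sqrt\rho$ in place of $\rho$, shows that $M^{-1}$ is
tridiagonal, with off-diagonal entries $-\beta_i$ and diagonal entries
$1/g_i+q_{i,i-1}+q_{i,i+1}$. Thus
\[
E-H=M^{-1}-\diag(g_i^{-1}-a_i^{-1}),\qquad a_i=(B(g_i)-v_i)^{-1}.
\]
The single-site $t$-matrices $t_i=(a_i-g_i)/g_i^2$ have zero trace and stay
bounded as $g_i\to0$. With $\hat t=\diag(t_i)$ we have the convergent series
\[
G=M+\sum_{m\ge0}M\hat t\,[(M-\hat g)\hat t\,]^mM .
\]
The diagonal of $M-\hat g$ vanishes, so consecutive $t$-matrices belong to
different sites. Let $\mathbb E_i$ be the conditional expectation onto the
algebra of $v_i$. Freeness gives
\begin{equation}
\tau G_{ij}=M_{ij},\qquad \mathbb E_iG_{ii}=g_i+g_i^2t_i=(B(g_i)-v_i)^{-1}.
\label{subord}
\end{equation}

Hence (\ref{subord}) and $\bE=\BB(g(\bE))$ hold on a connected open subset of
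$\Omega$. By analyticity they hold on the component of
$\{\bE\in\Omega:\max_ig_i(\bE)<g_*\}$ that contains it. On this component
(\ref{subord}) implies $B(g_i)-w_*\ge1/\|G_{ii}\|$. The component is therefore
closed in $\Omega$, and so equals $\Omega$. The matrix
$-\partial g_i/\partial\bE_j=\tau(G_{ij}G_{ji})$ is positive semidefinite, and
by the chain rule it is $J^{-1}$. This proves (\ref{addition}) and shows that
$g(\Omega)$ is an open subset of $\UU$.

To see that every $g^\circ\in\UU$ is reached, follow the path $\lambda g^\circ$,
$0<\lambda\le1$. It lies in $\UU$ by (\ref{coercive}), and it starts in
$g(\Omega)$. Suppose that it first leaves $g(\Omega)$ at $\lambda_0$. Then
$\bE_0=\BB(\lambda_0g^\circ)$ lies on the boundary of $\Omega$. As
$J(\lambda_0g^\circ)$ is invertible, $\BB$ has an analytic local inverse on a
ball around $\bE_0$. This inverse agrees with $g(\cdot)$ near
$\BB(\lambda g^\circ)$ for $\lambda$ slightly below $\lambda_0$, and hence on
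the convex intersection of the ball with $\Omega$. So, at $\bE_0$, the function
$\tau\Tr(z+E-H)^{-1}$ continues analytically through $z=0$, with real values on
the real axis. By Stieltjes inversion and faithfulness of $\tau$, $E-H$ is
invertible. This contradicts $\bE_0\notin\Omega$ and proves the claim.

\medskip\noindent{\em Variational form.}
Fix $\bE\in\Omega$, and from now on write $g^\circ=g(\bE)$. For a segment $Y$
let $H_Y$ be the restriction of $H$, let $g^Y$ be its vector of diagonal Green
functions, extended by zero outside $Y$, and let $L_Y=\tau\Tr\log(E-H_Y)$. By
the Schur complement formula $g^Y$ increases with $Y$, so $g^Y\le g^\circ$.
Define
\begin{equation}
S(g)=\sum_i\big[\bE_ig_i-W(g_i)\big]
-\sum_i\int_0^{\beta_i^2g_ig_{i+1}}\frac{2\,dz}{1+\sqrt{1+4z}} ,
\end{equation}
where $W(g)=gB(g)-\int\log(B(g)-t)\,d\mu(t)$ for $g>0$, so that $W'=B$. We set
$W(0)=0$, so that a site with $g_i=0$ is simply omitted.

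On positive vectors $S$ has gradient $\bE-\BB(g)$ and Hessian $J(g)$. The
functions $S(g^Y)$ and $L_Y$ have the same gradient $g^Y$ in $\bE$, and both are
$\sum_{i\in Y}\log\bE_i+o(1)$ as $E\to\infty$. They are therefore equal. By
(\ref{coercive}), $S$ is strictly convex on the set in the next formula, and
\begin{equation}
L_Y=\min\{S(g):\ 0<g_i\le g_i^\circ\text{ on }Y,\ g_i=0\text{ elsewhere}\}.
\label{var}
\end{equation}
Moreover $g^Y$ is the only critical point in this set.

\section{Kinetic rate and the interaction between the ends.}

The corner entry of the inverse of a tridiagonal matrix is, up to sign, the
product of its off-diagonal entries divided by its determinant. Applying this
to $Q^{-1}-\hat\kappa$ and to $Q^{-1}$, we obtain from (\ref{JQ}) and
(\ref{addition})
\begin{equation}
k_N=\frac{g_1g_NQ_{1N}}{\det(1-\hat\kappa Q)}
=\frac{(\tau G_{1N})^2}{\det(1-\hat\kappa Q)}\qquad(g=g^\circ).
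\label{exact}
\end{equation}
The numerator is the square of the averaged amplitude studied in~\cite{GPB}.
At the band edge the numerator and denominator can both be exponentially small,
and we estimate their ratio by another route.

For sites $a<b$ with $D=b-a\ge2$, define the interaction
\begin{equation}
I_{ab}=L_{(a,N]}+L_{[1,b)}-L_{[1,N]}-L_{(a,b)} .
\label{inter}
\end{equation}
Let $G'$ be the Green function of the segment $[1,N)$. Schur complements and
the multiplicativity of the Fuglede--Kadison determinant give
\[
I_{1N}=\tau\log G_{11}-\tau\log G'_{11},\qquad
X\equiv G_{11}-G'_{11}=G_{1N}G_{NN}^{-1}G_{N1}.
\]
Since $\tau\log$ is concave, $I_{1N}$ lies between $\tau(G_{11}^{-1}X)$ and
$\tau(G_{11}'^{\,-1}X)$. All diagonal entries of $G$ and $G'$ are at least
$1/\|E-H\|$. Therefore
\begin{equation}
\frac{k_N}{\|G_{11}\|\,\|G_{NN}\|}\le I_{1N}\le\|E-H\|^2\,k_N .
\label{sandwich}
\end{equation}

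\medskip\noindent{\em Upper bound on the interaction.}
Let $u=g^\circ-g^{(a,b)}$. Choose angles $\phi_i\in[0,\pi/2]$, equal to $0$ for
$i\le a$ and to $\pi/2$ for $i\ge b$. Split $u$ into $u_i'=u_i\cos^2\phi_i$ and
$u_i''=u_i\sin^2\phi_i$. The vectors $g^\circ-u'$ and $g^\circ-u''$ are
admissible in (\ref{var}) for $(a,N]$ and $[1,b)$ respectively. Hence
\begin{align*}
I_{ab}&\le S(g^\circ-u')+S(g^\circ-u'')-S(g^\circ)-S(g^\circ-u'-u'')\\
&=-\int_0^1\!\!\int_0^1
\big\langle u',J(g^\circ-\lambda'u'-\lambda''u'')\,u''\big\rangle\,
d\lambda'd\lambda'' .
\end{align*}
The single-site terms outside $(a,b)$ drop out of both sides of this identity,
since $u_i'u_i''=0$ there. All other terms are smooth on the closed square.

With $z_i=u_i\sin\phi_i\cos\phi_i$ one has
\[
\langle u',Ju''\rangle=\langle z,Jz\rangle
-\sum_i|J_{i,i+1}|\,u_iu_{i+1}\sin^2(\phi_{i+1}-\phi_i).
\]
By (\ref{coercive}), $\langle z,Jz\rangle$ is nonnegative, and it is at least
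$\sum_iz_i^2\Delta_i(u_i/2)$ when $\lambda',\lambda''\ge1/2$. Thus
\begin{equation}
I_{ab}\le\sum_{a\le i<b}u_iu_{i+1}(\phi_{i+1}-\phi_i)^2
-\frac14\sum_{a<i<b}\sin^2\!\phi_i\cos^2\!\phi_i\;u_i^2\,\Delta_i(u_i/2).
\label{upper}
\end{equation}

The unknown profile $u$ can now be eliminated. For $1<p\le2$ put
\begin{equation}
\zeta=\frac{p+1}{p-1},\qquad \xi_i=\frac{i-a}D,\qquad
\tan\phi_i=\Big(\frac{\xi_i}{1-\xi_i}\Big)^{\zeta}\quad(a<i<b).
\label{angles}
\end{equation}
We claim that, for any numbers $0\le u_i\le\Gamma$ and any functions
$\Delta_i(x)\ge c_0x^{p-1}$,
\begin{equation}
\text{the right side of (\ref{upper})}\ \le\
C_p\,(c_0^{1-\zeta}+\Gamma^2)\,D^{1-2\zeta},
\label{optim}
\end{equation}
where $C_p$ depends only on $p$.

To prove this, write $\omega=\xi(1-\xi)$. Then
$\sin\phi\cos\phi\ge\omega^\zeta$ and $0\le d\phi/d\xi\le C_p\omega^{\zeta-1}$.
Within distance $1/D$ of an interior point $\xi_i$ we have
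$\omega\le2\omega_i$. So the two increments of $\phi$ next to an interior site
$i$ are at most $C_p\omega_i^{\zeta-1}/D$, and those next to $a$ and $b$ are at
most $C_pD^{-\zeta}$. Use $2u_iu_{i+1}\le u_i^2+u_{i+1}^2$. The sites $a,b$
contribute at most $C_p\Gamma^2D^{-2\zeta}$. For an interior site set
$Z=\omega_i^{\zeta-1}u_i$. Since $(\zeta-1)(p+1)=2\zeta$, its contribution is at
most
\[
\max_{Z\ge0}\Big(C_pD^{-2}Z^2-\frac{c_0}8Z^{p+1}\Big)
=C_p'\,c_0^{1-\zeta}D^{-2\zeta}.
\]
Summing over the sites proves (\ref{optim}).

\medskip\noindent{\em Lower bound on the interaction.}
Let $g^+$ and $g^-$ be the componentwise maximum and minimum of $g^{(a,N]}$ and
$g^{[1,b)}$. The bond terms of $S$ have negative mixed derivatives, so
\[
L_{(a,N]}+L_{[1,b)}\ge S(g^+)+S(g^-).
\]
By (\ref{var}), $S(g^-)\ge L_{(a,b)}$. Hence
$I_{ab}\ge S(g^\circ-m)-S(g^\circ)$, where $m=g^\circ-g^+$. The gradient of $S$
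vanishes at $g^\circ$. Taylor's formula and (\ref{coercive}) give
\begin{equation}
I_{ab}\ge\int_0^1(1-\lambda)\langle m,J(g^\circ-\lambda m)m\rangle\,d\lambda
\ge\frac18\sum_{a<i<b}m_i^2\,\Delta_i(m_i/2).
\label{lower}
\end{equation}

\section{Transfer through the uniform chain. Role of the noise law.}

In this section $\epsilon_i=0$ and $\beta_i=1$. On constant vectors, away from
the ends, $\BB_i$ reduces to the Blue's function of the infinite chain used
in~\cite{GPB}:
\begin{equation}
\Phi(g)=B(g)+\sqrt{g^{-2}+4}-\frac1g,\qquad
g^2\Phi'(g)=\kappa(g)-\frac1{\sqrt{1+4g^2}} .
\label{Phi}
\end{equation}
The last expression increases strictly, starting from $-1$. Let $g_c$ be its
zero in $(0,g_*)$ if there is one. Otherwise let $g_c=g_*$, which is then
finite. The function $\Phi$ decreases strictly on $(0,g_c]$, and we shall see
that $E_c=\Phi(g_c)$ is the upper band edge.

\begin{theorem}\label{uniform}
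Let the bridge be uniform, and let $\mu$ be compactly supported and not a point
mass. An energy $E$ is above the spectrum for all $N$ if and only if
$E\ge E_c$. Moreover:

\noindent{\rm(a)} $k_N(E)\le CN^{-7}$ for all $N$ and all $E\ge E_c$.

\noindent{\rm(b)} If $g_c<g_*$, then $k_N(E_c)\asymp N^{-7}$. This is the case
whenever $\int(w_*-t)^{-2}d\mu(t)=\infty$, in particular for semicircular,
uniform and binary noise of any strength.

\noindent{\rm(c)} Let $1<p<2$, and let $\mu$ have density proportional to
$(R^2-t^2)^p$ on $[-R,R]$. There is an $R_p>0$ such that
$k_N(E_c)\asymp N^{-7}$ for $R<R_p$,
\[
k_N(E_c)\asymp N^{-(3p+1)/(p-1)}\qquad\text{for }R=R_p,
\]
and $k_N(E_c)\le Ce^{-cN}$ for $R>R_p$. In particular every exponent larger
than $7$ occurs.
\end{theorem}

\noindent{\em The band edge.}
For $g<g_c$ the matrix $J(g\one)$ has nonpositive off-diagonal entries and row
sums at least $-\Phi'(g)>0$. So $g\one\in\UU$. Since
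$\BB(g\one)\le\Phi(g)\one$, every $E>E_c$ is above the spectrum for all $N$.

Let $P_j$ be the last diagonal entry of the Green function of $[1,j]$. From
$0<P_{j+1}^{-1}=E-v_{j+1}-P_j$ we get $\|P_j\|\le\|E-v_1\|$. Gaussian
elimination writes the entries of $G$ as polynomials in the $P_j$, so for each
$N$ they stay bounded as $E\downarrow E_c$. Hence $E_c$ is also above the
spectrum. At $E_c$ we have $\|G_{NN}\|\le C$ and, by reflection,
$\|G_{11}\|\le C$. Writing $I^{(N)}$ for the interaction $I_{1N}$ of the chain
of length $N\ge3$, we conclude from $G>0$ and (\ref{sandwich}) that
\begin{equation}
k_N(E_c)\le C,\qquad k_N(E_c)\asymp I^{(N)} .
\label{kI}
\end{equation}

Conversely, suppose that $E$ is above the spectrum for all $N$. As the chain
grows in both directions, $\tau G_{ii}$ increases to a limit $g_\infty$ that
does not depend on $i$. Apply (\ref{stable}) to a vector that is constant on a
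window, take this limit, and then let the window grow. Since
$\sum_{j\in\mathbb Z}\rho^{|j|}=s$, the result is
$\kappa(g_\infty)\sqrt{1+4g_\infty^2}\le1$. Thus $g_\infty\le g_c$ and
$E=\Phi(g_\infty)\ge E_c$. At $E=E_c$ it follows that $g_\infty=g_c$.

\medskip\noindent{\em The rate is monotone in $E$ and in $N$.}
Let $E\ge E_c$. Put $x_i=q_{i,i-1}$, $y_i=q_{i,i+1}$, $w_i=B(g_i)$, and
\[
l_i=(g_i^{-1}+y_i)^{-1},\qquad r_i=(g_i^{-1}+x_i)^{-1}.
\]
On every bond $x_{i+1}=l_i$, $y_i=r_{i+1}$ and $\rho_{i,i+1}=l_ir_{i+1}$.
Consider the four chains obtained from $[1,N]$ by adding or not adding the
sites $0$ and $N+1$, and let $\alpha_i\in\{0,1\}$ indicate whether site $i$ is
present. By (\ref{nev}) and (\ref{addition}),
\begin{gather}
x_i=\alpha_{i-1}l_{i-1},\qquad y_i=\alpha_{i+1}r_{i+1},\qquad
w_i=E-x_i-y_i,\nonumber\\
l_i=\frac1{E-x_i-h(w_i)},\qquad r_i=\frac1{E-y_i-h(w_i)} .
\label{cavity}
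\end{gather}

Iterate these equations from $l=r=0$ at all sites $0,\dots,N+1$, present or
not. The right sides increase with $l$ and $r$. So the iterates increase, and
they are dominated by the true solution of the longest chain. In the limit put
$\tilde g_i=G_\mu(w_i)$. On each bond of the chain the limit satisfies
$l_i=\tilde g_i(1-l_ir_{i+1})$ and $r_{i+1}=\tilde g_{i+1}(1-l_ir_{i+1})$. The
only positive solution is $l_i=q_{i+1,i}(\tilde g)$,
$r_{i+1}=q_{i,i+1}(\tilde g)$. So on the present sites $\tilde g$ is a critical
point in (\ref{var}), with $g^\circ$ taken from the longest chain. The limit is
therefore the true solution.

Now expand (\ref{exact}). Its numerator is the product of $l_ir_i$ over the
present sites. Also $1-\hat\kappa Q=(1-\hat\kappa)(1-T)$, where $T_{ii}=0$ and
$T_{ij}=\alpha_i\alpha_j(F'(w_i)-1)Q_{ij}$ for $i\ne j$. The matrix $T$ is
similar to a symmetric matrix with nonnegative entries, whose largest
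eigenvalue is below $1$ by (\ref{stable}). Its spectral radius is thus below
$1$, and
\begin{equation}
\log k=\sum_i\alpha_i\log\big[l_ir_iF'(w_i)\big]+\sum_{j\ge2}\frac1j\Tr T^j .
\label{loops}
\end{equation}
The iterates $l_i,r_i$ decrease with $E$, and so does $F'(w_i)$. Hence $k_N(E)$
decreases with $E$.

Call a function $f(\alpha_0,\alpha_{N+1})$ {\em good} if it is nondecreasing in
each variable and its mixed difference $f(1,1)+f(0,0)-f(1,0)-f(0,1)$ is
nonnegative. Good functions are closed under sums, limits, products of
nonnegative members, and composition with nondecreasing convex functions. By
(\ref{nev}), the functions $h(E-x)$, $F'(E-x)-1$ and $\log F'(E-x)$ are
increasing and convex in $x$. For the last one we use that a sum of log-convex
functions is log-convex.

Induction in (\ref{cavity}) now shows that $l_i$, $r_i$, their logarithms,
$\log F'(w_i)$ and $T_{ij}$ are good. A good function multiplied by $\alpha_0$
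or $\alpha_{N+1}$ has nonnegative mixed difference, whatever its sign. So every
term of (\ref{loops}) has nonnegative mixed difference, which means
\begin{equation}
k_{N+2}\,k_N\ge k_{N+1}^2 .
\end{equation}
A bounded log-convex sequence is nonincreasing. By (\ref{kI}) this applies to
$k_N(E_c)$. From now on $E=E_c$.

\medskip\noindent{\em Upper bounds.}
Take $a=0$ and $b=D$ in a chain that grows in both directions. By telescoping
(\ref{inter}), $I_{0D}$ is the sum of the end-to-end interactions of all
segments that contain $[0,D]$. It therefore tends to
\[
\Sigma_D=\sum_{N>D}(N-D)\,I^{(N)}\asymp\sum_{N>D}(N-D)\,k_N .
\]
The right sides of (\ref{upper}) and (\ref{lower}) involve only the sites of
$[0,D]$. They pass to the limit, with $g_i^\circ$ replaced by $g_c$ and
$\Delta_i$ by
\[
\Delta(x)=g_c^{-2}\,[\kappa(g_c)-\kappa(g_c-x)] .
\]
If $\Delta(x)\ge cx^{p-1}$, then (\ref{optim}) gives
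$\Sigma_D\le CD^{1-2\zeta}$. Monotonicity in $N$ gives
$\Sigma_D\ge cD^2k_{2D}$. Together these yield
\begin{equation}
k_N\le CN^{-1-2\zeta}.
\label{kup}
\end{equation}

For every $\mu$ we have $\kappa(g_c)\le(1+4g_c^2)^{-1/2}<1$. So for
$g_c/2\le g<g_c$ the derivative $F'$ is bounded, while $F$ and $|F''|$ are
bounded below. By (\ref{kappa}), $\kappa'\ge c$ on this interval, and thus
$\Delta(x)\ge cx$ on $[0,g_c]$. We may always take $p=2$, $\zeta=3$. With
monotonicity in $E$ this proves (a).

\medskip\noindent{\em Lower bounds.}
Assume that for some $1<p\le2$
\begin{equation}
\kappa(g_c)\sqrt{1+4g_c^2}=1,\qquad\Delta(x)\asymp x^{p-1}\quad(0\le x\le g_c).
\label{critical}
\end{equation}
Let $g_i$, $i\ge1$, be the limit of $\tau G_{ii}$ for the chain $[1,N]$ as
$N\to\infty$. Then $c\le g_i\le g_c$. Put $g_0=0$ and $U_i=g_c-g_i$. By
(\ref{Phi}) and (\ref{critical}), $\Phi(g_i)-E_c\le CU_i^p$ for $i\ge1$. As
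$q_{ij}$ is concave in $g_j$, the addition law gives
\[
E_c\le\Phi(g_i)+\frac{g_{i-1}-2g_i+g_{i+1}}{\sqrt{1+4g_i^2}},
\qquad\text{so}\qquad U_{i-1}-2U_i+U_{i+1}\le C_1U_i^p .
\]

Compare $U$ with $V_i=\eta(i+1)^{1-\zeta}$. Since $p(\zeta-1)=\zeta+1$, a small
$\eta>0$ ensures $V_{i-1}-2V_i+V_{i+1}\ge C_1V_i^p$ and $V_0\le U_0$. If $V-U$
were positive somewhere, it would have a positive maximum at some $i\ge1$. Its
second difference there would be at least $C_1(V_i^p-U_i^p)>0$, which is
impossible. Hence $U\ge V$.

In the limit of (\ref{lower}) we have
$m_i=\min(U_i,U_{D-i})\ge\eta D^{1-\zeta}$. Consequently
$\Sigma_D\ge cD^{1-2\zeta}$. By (\ref{kup}), the terms with $N>AD$ contribute at
most $C(AD)^{1-2\zeta}$ to $\Sigma_D$. For a large fixed $A$ this is less than
half of the lower bound. The remaining terms contribute at most $C(AD)^2k_D$.
So (\ref{critical}) implies
\begin{equation}
k_N(E_c)\asymp N^{-1-2\zeta}=N^{-(3p+1)/(p-1)} .
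\label{law}
\end{equation}

If $g_c<g_*$, then $\kappa$ is smooth at $g_c$ and (\ref{critical}) holds with
$p=2$. If $\int(w_*-t)^{-2}d\mu=\infty$, then either $g_*=\infty$ or
$\kappa(g_*)=1$, and in both cases $g_c<g_*$. This proves (b).

\medskip\noindent{\em The examples.}
Densities that vanish with a power $p>1$ are known to allow a change in the
edge behaviour of a free convolution~\cite{LEESCHNELLI}. For the laws in (c),
Beta integrals give
\[
g_*=\frac{2p+1}{2pR},\qquad -G_\mu'(R)=\frac{2p+1}{2(p-1)R^2},\qquad
\kappa(g_*)=\frac{p+1}{2p^2}<1 .
\]
Thus $\kappa(g_*)\sqrt{1+4g_*^2}$ decreases with $R$ and equals $1$ at exactly
one value $R_p$. For $R<R_p$ we have $g_c<g_*$, and (b) applies.

For $R=R_p$ we have $g_c=g_*$. As $w\downarrow R$, the functions $F$ and $F'$
have finite positive limits, while
$|F''|\asymp G_\mu''\asymp(w-R)^{p-2}$. By (\ref{kappa}),
$\kappa'(g)\asymp(g_*-g)^{p-2}$ near $g_*$. So (\ref{critical}) holds, and
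(\ref{law}) follows.

For $R>R_p$ we again have $g_c=g_*$. Let $\rho_c<1$ be the value of $\rho$ at
$g_i=g_j=g_c$. Now $\kappa(g_c)\sum_{j\in\mathbb Z}\rho_c^{|j|}e^{\delta|j|}<1$
for some $\delta>0$. Insert the bounds $g_i\le g_c$,
$\kappa(g_i)\le\kappa(g_c)$ and $Q_{ij}\le\rho_c^{|i-j|}$ into the series
$J^{-1}=\hat g\sum_{j\ge0}Q(\hat\kappa Q)^j\hat g$. This gives
$k_N\le Ce^{-\delta N}$ and completes the proof of Theorem~\ref{uniform}.

For comparison, (\ref{addition}) shows that at the edge
$(\tau G_{1N})^2\le g_c^2\rho_c^{N-1}$ for every $\mu$. In case (b) the averaged
amplitude thus underestimates the rate by an exponentially large factor.

\section{Designed bridges. The best possible distance law.}

We now allow arbitrary $\epsilon_i$ and $\beta_i$ in (\ref{ham}). Some
normalization is needed, because $k_N$ can be made large by bringing $E$ close
to the spectrum. In the effective donor/acceptor Hamiltonian the level shifts
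are proportional to $G_{11}$ and $G_{NN}$, and we measure the coupling against
them. Positivity of $G$ gives $k_N\le\|G_{11}\|\,\|G_{NN}\|$. Without noise
this cannot be improved at any length, as one sees by letting $E$ approach the
top eigenvalue.

\begin{theorem}\label{design}
Let $\mu$ be the semicircle law of variance $\sigma^2>0$.

\noindent{\rm(a)} There is an absolute constant $C_0$ such that, for every
bridge (\ref{ham}) with $N\ge3$ and every $E$ above its spectrum,
\[
k_N\le C_0\,(\sigma^{-6}+\sigma^{-2})\,N^{-5}\,\|G_{11}\|\,\|G_{NN}\| .
\]
{\rm(b)} There is a $c>0$, depending only on $\sigma$, such that for every
$N\ge4$ some bridge (\ref{ham}) has $E_c$ above its spectrum and satisfies, at
this energy, $\|G_{11}\|\le1$, $\|G_{NN}\|\le1$ and $k_N\ge cN^{-5}$.
\end{theorem}

\noindent{\em The bound.}
For the semicircle $g_i^\circ<1/\sigma$. Hence, for $0\le x\le g_i^\circ$,
\[
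\Delta_i(x)=\frac{\sigma^2x\,(2g_i^\circ-x)}{(g_i^\circ)^2}\ge\sigma^3x .
\]
Part (a) follows from (\ref{sandwich}), (\ref{upper}) and (\ref{optim}), with
$a=1$, $b=N$, $p=2$, $c_0=\sigma^3$ and $\Gamma=1/\sigma$.

\medskip\noindent{\em The construction.}
We first build a core of $\ell=N-2$ sites with unit couplings. Let $q(g)$ be the
value of $q_{ij}$ at $g_i=g_j=g$. Give the two end sites of the core the energy
$q(g_c)$ and all other sites the energy $0$. At $E=E_c$ this makes
$\bE=\BB(g_c\one)$. Since $g_c<g_*$ and $\Phi'(g_c)=0$, the matrix
$J_c=J(g_c\one)$ has the quadratic form
\[
\langle f,J_cf\rangle=b_c\sum_{i<\ell}(f_{i+1}-f_i)^2+d_c(f_1^2+f_\ell^2),
\qquad b_c=\frac1{\sqrt{1+4g_c^2}},\quad d_c=q'(g_c)>0 .
\]
So $g_c\one\in\UU$, the energy $E_c$ is above the spectrum of the core, and
(\ref{addition}) gives
\begin{equation}
k^{\rm core}=(J_c^{-1})_{1\ell}=\frac{b_c}{2b_cd_c+d_c^2(\ell-1)} .
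\label{ohm}
\end{equation}

Next we bound the level shifts of the core. The matrix $J_c^{-1}$ has positive
entries, and
\[
(J_c^{-1}\one)_i=\frac\ell{2d_c}+\frac{(i-1)(\ell-i)}{2b_c}\le C\ell^2 .
\]
Hence $J_c\ge c\ell^{-2}$. Let $e$ be the indicator vector of the two end
sites, so that $J_c\one=d_ce$. The vector
$\psi=J_c^{-1}(\ell^{-4}\one+\ell^{-2}e)$ then has entries $O(\ell^{-2})$. By
Taylor's formula, in operator norm and componentwise respectively,
\[
J(g_c\one+\eta\psi)=J_c+O(\eta\ell^{-2}),\qquad
\BB(g_c\one+\eta\psi)=\bE-\eta\ell^{-4}\one-\eta\ell^{-2}e+O(\eta^2\ell^{-4}).
\]
For a small $\eta\in(0,1)$ independent of $\ell$ we obtain
$g_c\one+\eta\psi\in\UU$, and therefore $\bE-\eta\ell^{-2}e\in\Omega$. This means
that the $2\times2$ block $\mathcal G$ of the core Green function on the two end
sites satisfies $\|\mathcal G\|\le\ell^2/\eta$.

Finally attach one more site to each end, with energy
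$\epsilon_0=E_c-2\sigma-2$ and coupling $\beta_0=\sqrt\eta/\ell$. Denote the
noise on the new sites by $v,v'$. Eliminating the core leaves the Schur
complement
\[
\mathcal Z=\diag(E_c-\epsilon_0-v,\;E_c-\epsilon_0-v')-\beta_0^2\mathcal G,
\qquad1\le\mathcal Z\le2+4\sigma .
\]
So $E_c$ is above the spectrum of the whole bridge. The block of $G$ on its two
ends is $\mathcal Z^{-1}$, which has norm at most $1$. Its off-diagonal entry is
$\beta_0^2\,(\mathcal Z_{11})^{-1}\mathcal G_{12}\,(\mathcal Z^{-1})_{22}$. By
(\ref{ohm}),
\[
k_N\ge(2+4\sigma)^{-4}\beta_0^4\,k^{\rm core}\ge cN^{-5}.
\]
This proves (b).

\section{Conclusions}

In the model of~\cite{GPB} the exponential decay of the averaged amplitude does
not carry over to the transfer rate at the band edge. With semicircular noise
the rate of the uniform bridge is of exact order $N^{-7}$ there. No other
bounded non-constant noise gives slower decay, while suitable ones give any
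faster power or exponential decay. Tuning a few sites at the ends improves the
semicircular law to $N^{-5}$ with bounded level shifts. No choice of site
energies and bounded nearest-neighbour couplings improves it further.

All of this concerns the limit $n\to\infty$ taken at fixed $N$. Energies below
the spectrum are covered by the change $H\to-H$. Energies inside the band or in
an internal gap are not. The bound on the interaction summed over orbitals,
$nN^{-5}$, becomes of order one at $N\sim n^{1/5}$, which is the edge scale
of~\cite{SODIN,YANGYIN,GRABSCH}. We therefore expect the semicircular laws to
persist for $N\ll n^{1/5}$, but we have not proved this.

\end{document}
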